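# The Complexity of Optimal Taxonomy Pruning in Large-scale Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-down classifier can often be improved by pruning its taxonomy, that is, by replacing some nodes with their children. Existing methods choose these nodes heuristically. In this paper, we ask how close to the best pruning an efficient method can come, and we determine the exact exponent. For a taxonomy with $K$ classes, we first give a polynomial-time algorithm whose classifier has norm at most $K^{3/2}$ times that of the best pruning, whatever the depth, dimension and margin. We then show that the factor $K^{3/2-\epsilon}$ is NP-hard to achieve for every $\epsilon>0$. For the complexity term in the generalization bound of Babbar et al. (2016), the threshold is $K^{5/2}$. The same thresholds hold when the taxonomy is built from scratch. We finally show that it is NP-hard to find a label tree that fits the data with $K^{1-\epsilon}$ dot products per prediction, even when $K^{\epsilon}$ suffice.

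**Keywords:** Hierarchical classification, Taxonomy pruning, Label trees, Approximation algorithms, Hardness of approximation

## 1. Introduction

Web directories, patent offices and image collections sort their items into thousands of categories arranged in a tree. Such trees are designed for people, and their groups need not be easy for a linear classifier to tell apart. A practitioner who receives one has four options:

- *Keep it*, and train one classifier at each internal node;
- *Discard it*, and train a flat classifier;
- *Prune it*, replacing selected nodes with their children;
- *Build a new tree* from the training data.

Pruning includes the first two options as extreme cases, so the best pruning is at least as good as either. The difficulty is to find it.

### 1.1 Quality of a Taxonomy

Babbar et al. (2016) bound the error of a top-down classifier by its training loss plus a complexity term and a confidence term. The complexity term is proportional to the norm of the weights and to the number of pairs of siblings in the tree. They propose pruning as a means of lowering this bound.

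Both factors depend on the tree, because the norm needed to fit the data changes when a node is removed. We study the norm, the whole complexity term, and the soft-margin training objective.

### 1.2 Computational Complexity of Taxonomy Adaptation

The children of a pruned node compete with that node's former siblings, so pruning decisions interact. Babbar et al. (2016) observe that exhaustive search is exponential and turn to greedy rules. This leaves a basic question: *what can any polynomial-time pruning method guarantee relative to the best pruning?* It is not even clear that a finite ratio depending only on $K$ is achievable. Keeping the tree and discarding it both have unbounded ratio with three classes.

## 2. Contributions and Related Work

### 2.1 Contributions

We establish the following thresholds, both for pruning a given taxonomy and for building one.

| Criterion | Ratio achieved in polynomial time | NP-hard ratio |
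|---|---|---|
| Norm of the classifier | $K^{3/2}$ | $K^{3/2-\epsilon}$ |
| Complexity term of the bound | $K^{5/2}$ | $K^{5/2-\epsilon}$ |
| Soft-margin objective | $2K^{3}$ | $K^{3-\epsilon}$ |

In the first part, we give the algorithm. It trains a multiclass SVM and reads the dual variables as a graph on the classes. Either the SVM is already good, or two well-connected vertices of this graph stay together in every good split.

In the second part, we prove the matching lower bounds by a deterministic reduction from 3-SAT. It uses an explicit expander and does not need the PCP theorem. All numbers in the reduction have polynomial size, so the hardness does not come from exponentially small margins.

### 2.2 Related Work

Wang and Lu (2010) flatten whole layers of a taxonomy, while Babbar et al. (2016) and Naik and Rangwala (2016) select individual nodes. Trees have been built from confusion matrices (Bengio et al., 2010), from margins (Tibshirani and Hastie, 2007; Yang and Tsang, 2011) and online (Choromanska and Langford, 2015). To our knowledge, no approximation ratio or hardness of approximation was known for the criteria above.

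The closest idea to our algorithm is that of Tibshirani and Hastie (2007), who use pairwise margins to identify classes that a good split cannot separate. We obtain such conclusions from the joint multiclass problem. Daniely et al. (2012) show that flat linear classifiers can fit whatever binary tree classifiers can, but they do not control the norm.

NP-hardness is known for other ways of learning trees over labels. Busa-Fekete et al. (2019) prove it for the training cost of probabilistic label trees, which they approximate within a logarithmic factor. Meshi et al. (2013) prove it for tree-shaped graphical models.

Our reduction passes through sparse solutions of linear inequalities, for which the classical hardness factors are below every fixed power of the size (Arora et al., 1997; Amaldi and Kann, 1998). Obtaining polynomial factors by encoding a witness so that short lists of symbols leave few candidates is an idea of Umans (1999). We recall a similar plan in OpenAI's 2026 announcement of polynomial-factor hardness for the closest vector problem, which we cite from memory and do not use. Here the decoding must be enforced by real linear inequalities with slack. For this we use the local distributions of Sherali and Adams (1990) and the expander of Guruswami et al. (2009).

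Section 3 defines the problem. Section 4 presents the algorithm and Section 5 the reduction. Section 6 derives the thresholds, and Section 7 concludes.

## 3. Optimal Taxonomy Adaptation

Let $\mathcal Y$ be a set of $K\ge2$ classes. Let $\mathcal S=((x_i,y_i))_{i=1}^m$ be a training set with $x_i\in\mathbb Q^d$ in which every class occurs.

A *taxonomy* $\mathcal T$ is a rooted tree with leaf set $\mathcal Y$ whose internal nodes have at least two children. We identify a node with the set of leaves below it, and write $\mathfrak D(v)$ for its children and $\mathfrak S(v)$ for its siblings. A *pruning* of a taxonomy $\mathcal H$ is a taxonomy all of whose nodes are nodes of $\mathcal H$. The *admissible* taxonomies are the prunings of $\mathcal H$ when $\mathcal H$ is given, and all taxonomies otherwise.

A top-down classifier $W=(w_v)$ has one vector per non-root node and norm $\|W\|=(\sum_v\|w_v\|^2)^{1/2}$. It descends from the root, always moving to the child with the largest score $\langle w_v,x\rangle$. It *separates* $\mathcal S$ if

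$$\langle w_v-w_{v'},x_i\rangle\ge1\qquad\text{whenever } y_i\in v \text{ and } v'\in\mathfrak S(v).\tag{1}$$

Let $B(\mathcal T)$ be the least norm of a separating classifier on $\mathcal T$, or $\infty$ if there is none. Let

$$\Delta(\mathcal T)=\sum_{v\text{ internal}}|\mathfrak D(v)|\,(|\mathfrak D(v)|-1).$$

Up to a factor independent of $\mathcal T$, the complexity term in Theorem 1 of Babbar et al. (2016), evaluated at this norm, is $B(\mathcal T)\Delta(\mathcal T)$. Every taxonomy satisfies

$$\sum_{v\text{ internal}}(|\mathfrak D(v)|-1)=K-1,\qquad\text{hence}\qquad 2(K-1)\le\Delta(\mathcal T)\le K(K-1).\tag{2}$$

For data that need not be separable, and a given rational $C>0$, we also consider

$$J(\mathcal T)=\min_W\ \|W\|^2+C\sum_{i}\sum_{v\ni y_i}\xi_{i,v}^2,\qquad \xi_{i,v}=\Big(1-\min_{v'\in\mathfrak S(v)}\langle w_v-w_{v'},x_i\rangle\Big)_+,$$

where $v$ ranges over non-root nodes.

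**Flat and fully hierarchical classifiers have unbounded ratio.** Take three classes and let $\mathcal H$ group classes 2 and 3. If the three classes have the examples $(1,0)$, $(1,1)$ and $(1,-1)$ respectively, a flat classifier separates them but $B(\mathcal H)=\infty$.

Now give class 1 the examples $(-\rho,\pm1)$, class 2 the example $(\rho,\rho)$, and class 3 the example $(\rho,-\rho)$. Then $B(\mathcal H)\le\sqrt2/\rho$. A flat separator with $w_j-w_1=(a_j,b_j)$ must satisfy $b_2-b_3\ge1/\rho$ and $|b_j|\le\rho a_j$. Some $a_j$ is therefore at least $1/(2\rho^2)$, and the ratio tends to infinity as $\rho\to0$.

## 4. Hierarchy Pruning based on Dual Variables

In this section, we choose the children of each node by starting from the flat split and merging groups of classes.

### 4.1 The confusion graph of a split

Let $\Pi$ be a partition of a set $U\subseteq\mathcal Y$ into $k\ge2$ blocks. For an example with $y_i\in U$, let $A(i)$ be the block containing $y_i$. For each other block $A$, let $\mathbf d_{i,A}\in(\mathbb R^d)^\Pi$ have $x_i$ in position $A(i)$, $-x_i$ in position $A$, and zeros elsewhere. The dual of the hard-margin SVM of Crammer and Singer (2001) is

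$$\gamma(\Pi)=\min\Big\{\Big\|\sum_{i,A}\alpha_{i,A}\mathbf d_{i,A}\Big\|\ :\ \alpha\ge0,\ \sum_{i,A}\alpha_{i,A}=1\Big\}.\tag{3}$$

After squaring, this is a convex quadratic program, solvable exactly in polynomial time (Kozlov et al., 1979). Fix a minimizer $\alpha$ and put $G=\sum\alpha_{i,A}\mathbf d_{i,A}$. Optimality gives $\langle G,\mathbf d_{i,A}\rangle\ge\|G\|^2$ for all $(i,A)$. So if $G\neq0$, the classifier $G/\|G\|^2$ separates the blocks with margin 1 and has norm $1/\gamma(\Pi)$.

The *confusion graph* has the blocks as vertices. Each pair $(i,A)$ adds weight $\alpha_{i,A}$ to the edge $\{A(i),A\}$, so the total weight is 1. Two blocks are *confused* if every cut between them has weight at least $1/(k-1)$. The following counting argument is standard (see Benczúr and Karger, 1996).

**Lemma 1** *Some two blocks are confused.*

**Proof** Suppose not. Start with all blocks in one cell. While some cell contains two blocks, take a cut of weight less than $1/(k-1)$ between them and refine all cells by it. After at most $k-1$ steps, every edge crosses one of the chosen cuts. The total weight is then less than 1, a contradiction. □

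A confused pair can be found by minimum-cut computations. The next lemma says that merging it is safe unless the current split is already good. Define

$$\operatorname{score}(\Pi)=(k-1)\sqrt k\,\gamma(\Pi).$$

**Lemma 2** *Let $\Pi^*$ be a coarsening of $\Pi$ that puts two confused blocks in different parts. If the parts of $\Pi^*$ are separated with margin 1 by vectors of norm at most $\beta$, then $\operatorname{score}(\Pi)\ge1/\beta$.*

**Proof** Give each block of $\Pi$ the vector of the part containing it. The resulting $\widetilde W$ has norm at most $\beta\sqrt k$. The product $\langle\widetilde W,\mathbf d_{i,A}\rangle$ is zero if $A(i)$ and $A$ lie in the same part, and is at least 1 otherwise. Hence $\langle\widetilde W,G\rangle$ is at least the weight of the edges joining different parts. These edges contain a cut between the confused blocks, so

$$\frac1{k-1}\le\langle\widetilde W,G\rangle\le\beta\sqrt k\,\gamma(\Pi).\qquad\square$$

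### 4.2 A pruning strategy with a guarantee

**Algorithm 1** SPLIT$(U)$, first called with $U=\mathcal Y$

1. Let $\Pi$ be the partition of $U$ into singletons.
2. While $\Pi$ has at least two blocks:
   - Solve (3), and record $\Pi$ with its score.
   - Find confused blocks $A,A'$.
   - Let $A''$ be the smallest node of $\mathcal H$ containing $A\cup A'$. If no taxonomy is given, let $A''=A\cup A'$.
   - Replace all blocks contained in $A''$ by $A''$.
3. Select a recorded partition of largest score. If that score is zero, report that no admissible taxonomy separates the data.
4. Make its blocks the children of $U$, with weights $G/\|G\|^2$. Call SPLIT on each block that is not a singleton.

The algorithm solves fewer than $K^2$ SVM problems. It accesses the examples only through dot products, so it applies to any kernel.

**Theorem 1** *Suppose that $W^*$ separates $\mathcal S$ on an admissible taxonomy $\mathcal T^*$. Then Algorithm 1 returns, in polynomial time, an admissible taxonomy and a separating classifier $W$ with*

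$$\|W\|\le K^{3/2}\max_v\|w^*_v\|\le K^{3/2}\|W^*\|.$$

**Proof** When $\mathcal H$ is given, all blocks are nodes of $\mathcal H$, so the output is admissible. Put $\beta=\max_v\|w_v^*\|$ and consider a call on $U$.

Take the smallest node of $\mathcal T^*$ containing $U$. Let $\Pi^*$ consist of the nonempty intersections of its children with $U$. There are at least two parts, and they are separated with margin 1 by vectors of norm at most $\beta$. When $\mathcal H$ is given, these parts are nodes of $\mathcal H$: a child that meets $U$ without containing it must be contained in it.

The initial partition refines $\Pi^*$, and the final partition $\{U\}$ does not. Consider the first step at which refinement is lost. If $A$ and $A'$ were in the same part of $\Pi^*$, then $A''$ would lie in that part too, and refinement would be preserved. So they are in different parts. By Lemma 2, the partition recorded at this step has score at least $1/\beta$.

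The selected partition therefore also has score at least $1/\beta$. If it has $k_U$ blocks, its weights separate them and have squared norm at most $k_U(k_U-1)^2\beta^2$. Summing over all calls and using (2),

$$\|W\|^2\le K(K-1)\beta^2\sum_U(k_U-1)\le K^3\beta^2.\qquad\square$$

## 5. Hardness of Hierarchy Pruning

The analysis above loses a factor $K$ in the length of each weight vector and a factor $\sqrt K$ from their number. In this section, we show that both losses can be forced together. We proceed in three steps:

1. Section 5.1 constructs additive fingerprints for which short lists leave few candidates.
2. Section 5.2 uses them to produce linear inequalities that have either a very sparse solution or only dense ones.
3. Section 5.3 turns these inequalities into a training set.

### 5.1 Additive fingerprints

We use the following result (Guruswami et al., 2009, Theorem 3.3). Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $h\ge2$ and $t\ge1$ be integers. For a polynomial $\theta$ of degree less than $n$ and $j\in\mathbb F_q$, put

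$$F_j(\theta)=\big((\theta^{h^i}\bmod E)(j)\big)_{0\le i<t}\in\mathbb F_q^t.$$

Then every set $T$ of at most $h^t$ such polynomials satisfies

$$\big|\{(j,F_j(\theta)):j\in\mathbb F_q,\ \theta\in T\}\big|\ge\big(q-(n-1)(h-1)t\big)|T|.\tag{4}$$

Fix a constant $t\ge4$, let $n\ge2t$ be a power of two, and set

$$q=n^t,\qquad h=n^{t-2},\qquad r=h^t,\qquad \ell=2t,\qquad \Sigma=\mathbb F_q^t.$$

We regard vectors in $\mathbb F_2^n$ as polynomials with coefficients 0 and 1. Since $q$ and $h$ are powers of two, each $F_j$ is additive, as observed by Cheraghchi (2010). The polynomial $E$ can be found in deterministic polynomial time (Shoup, 1990).

**Lemma 3** *The maps $F_j:\mathbb F_2^n\to\Sigma$ have the following properties.*

*(i) If $\theta\ne0$, then $F_j(\theta)=0$ for fewer than $n$ values of $j$.*

*(ii) For every set $T$ of at most $r$ vectors, there is $Y\subseteq\mathbb F_q$ with $|Y|\le\ell$ such that $\theta\mapsto(F_j(\theta))_{j\in Y}$ is injective on $T$.*

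*(iii) Let $\Lambda\subseteq\mathbb F_q\times\Sigma$ have fewer than $r$ elements. Then fewer than $r$ vectors $\theta$ satisfy $(j,F_j(\theta))\in\Lambda$ for at least $3q/4$ values of $j$.*

**Proof** The first component of $F_j(\theta)$ is $\theta(j)$, which gives (i).

By (i) and additivity, $\ell$ independent uniform indices fail to distinguish a given pair with probability at most $(n/q)^\ell<r^{-2}$. A union bound gives (ii).

The factor in (4) is at least $q/2$. So $r$ vectors as in (iii) would produce at least $rq/2$ distinct pairs, of which at most $rq/4$ lie outside $\Lambda$. This would give $|\Lambda|\ge rq/4\ge r$. □

### 5.2 Sparse solutions of linear inequalities

We start from the following problem. Given nonempty sets $Q_1,\dots,Q_n\subseteq\mathbb F_2^n$ of size at most 7, decide whether $0\in Q_1+\dots+Q_n$.

This problem is NP-hard. Take a 3-CNF formula with no variable repeated within a clause. Introduce one coordinate for each pair of consecutive occurrences of a variable. For each satisfying assignment of clause $i$, put a vector in $Q_i$ that carries the assigned value in every coordinate involving an occurrence in that clause, and is zero elsewhere. A choice of one vector per clause sums to zero exactly when all occurrences of each variable agree. By padding with zero coordinates and sets $\{0\}$, we make both the dimension and the number of sets equal to a sufficiently large power of two $n$.

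Consider the $2n-1$ intervals $I$ obtained from $[n]=\{1,\dots,n\}$ by repeated halving, and write $Q_I=\sum_{i\in I}Q_i$. Let $\mathcal V$ be the set of pairs $(I,j)$ with $j\in\mathbb F_q$. For each pair, introduce a variable $s_{I,j}\in\Sigma$, meant to be the $j$-th fingerprint of the partial sum over $I$. We impose three kinds of rules:

- **(R1)** $s_{I,j}=s_{I',j}+s_{I'',j}$, where $I',I''$ are the halves of $I$.
- **(R2)** $s_{[n],j}=0$.
- **(R3)** For each $i$ and each $Y\subseteq\mathbb F_q$ with $|Y|\le\ell+1$, some $\theta\in Q_i$ satisfies $s_{\{i\},j}=F_j(\theta)$ for all $j\in Y$.

If vectors $\theta_i\in Q_i$ sum to zero, then $s_{I,j}=F_j(\sum_{i\in I}\theta_i)$ obeys every rule.

Put $D=3\ell+1$. A *local distribution* is a family of probability distributions on $\Sigma^X$, one for each $X\subseteq\mathcal V$ with $|X|\le D$, whose marginals agree. Every event depending on at most $D$ variables then has a well-defined probability. Let

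$$\mu=\tfrac15(3\ell+19)^{-\log_2n},$$

which is inverse polynomial in $n$.

**Lemma 4** *Suppose that $0\notin Q_{[n]}$. Consider a local distribution that violates each rule with probability at most $\mu$. If $\Lambda\subseteq\mathcal V\times\Sigma$ satisfies $\Pr[(u,s_u)\notin\Lambda]\le\mu$ for every $u\in\mathcal V$, then $|\Lambda|\ge r$.*

**Proof** Suppose that $|\Lambda|<r$. For each interval $I$, we construct a $Q_I$-valued function $\theta_I$ of at most $\ell$ variables such that

$$\Pr[s_{I,j}\ne F_j(\theta_I)]\le(3\ell+19)^{\log_2|I|}\mu\qquad\text{for every }j.\tag{5}$$

Each union bound below involves at most $D$ variables in total, and so takes place in a single probability space.

For $I=\{i\}$, apply Lemma 3(ii) to $Q_i$ to obtain $Y$. Let $\theta_I$ be the element of $Q_i$ whose fingerprints match $(s_{I,j})_{j\in Y}$, or a fixed element of $Q_i$ if none does. Rule (R3) for $Y\cup\{j\}$ gives (5).

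Now let $I$ have halves $I',I''$, and let $\lambda\ge\mu$ be the right side of (5) for these halves. The vector $\theta=\theta_{I'}+\theta_{I''}$ lies in $Q_I$ and depends on at most $2\ell$ variables. Additivity, (R1) and a union bound on at most $2\ell+3$ variables give

$$\Pr[s_{I,j}\neq F_j(\theta)]\le3\lambda\qquad\text{for every }j.\tag{6}$$

The assumption on $\Lambda$ then gives $\Pr[((I,j),F_j(\theta))\notin\Lambda]\le4\lambda$. For all $j$, these last events depend only on the variables that determine $\theta$. We may therefore average over $j$ within one distribution.

Let $T$ be the set of $\theta'\in Q_I$ such that $((I,j),F_j(\theta'))\in\Lambda$ for at least $3q/4$ values of $j$. Markov's inequality gives $\Pr[\theta\notin T]\le16\lambda$, and Lemma 3(iii) gives $|T|<r$. Apply Lemma 3(ii) to $T$ to obtain $Y$. Let $\theta_I$ be the element of $T$ whose fingerprints match $(s_{I,j})_{j\in Y}$, or a fixed element of $Q_I$ if none does.

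Fix $j$. If $\theta\in T$ and $s_{I,j'}=F_{j'}(\theta)$ for all $j'\in Y\cup\{j\}$, then $\theta_I=\theta$ and $s_{I,j}=F_j(\theta_I)$. By (6) and a union bound on at most $3\ell+1$ variables, this fails with probability at most

$$16\lambda+3(\ell+1)\lambda=(3\ell+19)\lambda.$$

This proves (5).

For $I=[n]$, inequality (5) and rule (R2) give $\Pr[F_j(\theta_{[n]})\ne0]\le2/5$ for every $j$. But $\theta_{[n]}$ is never zero. By Lemma 3(i), the average of these probabilities is at least $1-n/q>1/2$, a contradiction. □

We now express local distributions by linear forms.

**Lemma 5** *Fix $\epsilon\in(0,1)$. Consider inputs consisting of:*

- *positive integers $N$, $k\le N^\epsilon$ and $r\ge N^{1-\epsilon}$, and a number $\delta\in(0,1)$;*
- *a set $\mathcal L$ of linear forms in $z=(z_\chi)_{\chi\in Z}$, where $0\in Z$, each with coefficients of $\ell_1$-norm at most 1;*
- *forms $\phi_1,\dots,\phi_N\in\mathcal L$ with $\sum_i\phi_i(z)=kz_0$.*

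*It is NP-hard to distinguish the following cases, even when all numerators and denominators are polynomially bounded.*

***Yes:*** *some $z\in\{\pm1\}^Z$ has $z_0=1$, $c(z)\ge0$ for all $c\in\mathcal L$, and $\phi_i(z)\in\{0,1\}$ for all $i$.*

***No:*** *every real $z$ with $z_0=1$ and $c(z)\ge-\delta$ for all $c\in\mathcal L$ has $\phi_i(z)>\delta$ for at least $r$ indices $i$.*

**Proof** Take $t\ge4/\epsilon$ in the construction above, and identify elements of $\Sigma$ with bit vectors. Let $Z$ be the set of $\chi\in\Sigma^{\mathcal V}$ with at most $D$ nonzero components. For $|X|\le D$ and $\zeta\in\Sigma^X$, define

$$p_{X,\zeta}(z)=|\Sigma|^{-|X|}\sum_{\chi\text{ supported in }X}(-1)^{\chi\cdot\zeta}z_\chi .$$

For every $z$, these numbers form signed measures of total mass $z_0$ whose marginals agree. Let $\mathcal L$ contain all the forms $p_{X,\zeta}$. Let it also contain $-p_{X,\zeta}$ whenever $X$ is the set of variables of a rule that $\zeta$ violates. Let the $\phi_i$ be the forms $p_{X,\zeta}$ with $|X|=1$, indexed by $\mathcal V\times\Sigma$.

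Then $\sum_i\phi_i=kz_0$ with $k=|\mathcal V|\le n^{t+2}$, and $N=kn^{t^2}$. Hence $k\le N^{2/t}$ and $r=n^{t^2-2t}\ge N^{1-4/t}$. Put $M=|\Sigma|^D$ and $\delta=\mu/(2M)$. Since $t$ is constant, all sizes and numbers are polynomial in $n$.

Suppose that $0\in Q_{[n]}$. Take an assignment $s$ obeying all rules and set $z_\chi=(-1)^{\chi\cdot s}$. The measures are then point masses at the restrictions of $s$, which gives the Yes case.

Suppose that $0\notin Q_{[n]}$, and let $z$ satisfy the hypotheses of the No case. As in Raghavendra and Steurer (2009), we remove negative masses by mixing with the uniform distribution:

$$P_X(\zeta)=\frac{p_{X,\zeta}(z)+\delta M|\Sigma|^{-|X|}}{1+\delta M}.$$

This is a local distribution. An event whose outcomes all satisfy $p_{X,\zeta}(z)\le\delta$ has probability at most $2\delta M=\mu$. This covers the violation of any rule. It also covers the events $(u,s_u)\notin\Lambda$, where $\Lambda=\{i:\phi_i(z)>\delta\}$. Lemma 4 gives $|\Lambda|\ge r$. □

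### 5.3 From linear inequalities to training sets

In the next construction, each large value $\phi_i(z)$ forces certain classes to be attached directly to the root. All these attachments draw on the common budget $\sum_i\phi_i(z)=kz_0$. If there are many of them, $z_0$ must be large, and with it the weights.

**Theorem 2** *Fix $\epsilon\in(0,1)$. Given a training set with $K$ classes, a binary taxonomy $\mathcal H$ of depth $O(\log K)$ and a number $B_0$, it is NP-hard to distinguish the following cases.*

***Yes:*** *some pruning $\mathcal T$ of $\mathcal H$ has $B(\mathcal T)\le B_0$, at most $K^\epsilon$ children at the root, and two children at every other internal node.*

***No:*** *for every taxonomy and every separating classifier on it, at least $K^{1-\epsilon}$ children $v$ of the root have $\|w_v\|\ge K^{1-\epsilon}B_0$.*

**Proof** Take an instance of Lemma 5 with parameter $\epsilon/4$. By padding, we may assume that $N$ is as large as needed. Put

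$$\eta=\frac{\delta}{60N},\qquad B_0=\frac{k\lceil\log_2N\rceil}{\eta}.$$

*Classes and taxonomy.* For $\nu=(i,\pm)$ with $i\in[N]$, write $\phi_\nu=\phi_i$ and let $\operatorname{sg}(\nu)=\pm1$ be its *side*. There are two classes $a_\nu,b_\nu$ for each $\nu$, and one further class $\star$. Thus $K=4N+1$.

The root of $\mathcal H$ has two children: $\star$, and a node whose children are the two sides. Each side is a balanced binary tree over its $N$ nodes $\{a_\nu,b_\nu\}$.

*Examples.* We describe a weight vector by parameters $\omega=(z,(e_\nu),(f_\nu),g)\in\mathbb R^d$, where $d=|Z|+4N+1$. The weight vector itself is

$$w=(z/d,\ e/d,\ f/d,\ g).$$

We specify an example $x$ by its score $\langle w,x\rangle$, which can be any linear form in $\omega$. The examples of $\star$ are the **negatives** of the following forms:

- **(S1)** $2z_0\pm\omega_\kappa$, for every coordinate $\kappa$ of $\omega$;
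- **(S2)** $c(z)+\eta z_0$, for every $c\in\mathcal L$;
- **(S3)** $\phi_\nu(z)\pm f_\nu+\eta z_0$, for every $\nu$.

Define the *tags* $\tau_{a_\nu}=2e_\nu+f_\nu$ and $\tau_{b_\nu}=2e_\nu-f_\nu$. A class $y\in\{a_\nu,b_\nu\}$ has the examples $\psi+\eta\tau_y$, where $\psi$ ranges over:

- **(E1)** $z_0$, and $z_0+z_\chi$ for every $\chi\in Z$;
- **(E2)** $-f_{\nu'}$ for every $\nu'$ with $y\ne a_{\nu'}$, and also $f_\nu-\phi_\nu(z)$ if $y=a_\nu$;
- **(E3)** $\operatorname{sg}(\nu)g-z_0$.

*The Yes case.* Let $z$ be as in Lemma 5, so that exactly $k$ of the values $\phi_i(z)$ equal 1. For every $\nu$ with $\phi_\nu(z)=1$, prune all internal non-root nodes containing $a_\nu$. Each pruned node adds one child to the root. The root therefore has

$$b\le2k(\lceil\log_2N\rceil+1)+3\le K^\epsilon$$

children, and all other internal nodes remain binary. Each child of the root other than $\star$ lies within one side. The leaf $a_\nu$ is a child of the root exactly when $\phi_\nu(z)=1$.

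Give $\star$ the zero vector. For every other non-root node $v$, set $e_\nu=1$ if $v$ meets $\{a_\nu,b_\nu\}$, and $f_\nu=1$ if $v=\{a_\nu\}$. Set its remaining $e$ and $f$ coordinates to zero. If $v$ is a child of the root, give it the vector $z$ and let $g$ be its side. Otherwise set its $z$ and $g$ coordinates to zero.

At each child of the root other than $\star$, the forms (S1)–(S3) are at least $\eta$. So the examples of $\star$ have margin at least $\eta$.

Now let $y\ne\star$ and let $v$ be a non-root node containing $y$. The tag $\tau_y$ is larger at $v$ than at any sibling of $v$ by at least 1. It remains to check that each form $\psi$ of class $y$ is at least as large at $v$ as at its siblings.

- Suppose that $v$ is a child of the root. Each form (E1) is zero at $\star$ and has a common nonnegative value at the other children. The forms (E2) and (E3) are zero at $v$ and nonpositive at its siblings.
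- Suppose that $v$ is lower in the tree. If $v$ and its sibling are internal, $\psi$ vanishes at both. Otherwise they are $a_\nu$ and $b_\nu$, whose parameters differ only in $f_\nu$. The coefficient of $f_\nu$ in $\psi$ is nonnegative for $y=a_\nu$ and nonpositive for $y=b_\nu$, as required.

Thus $W/\eta$ separates the training set. All parameters lie in $[-1,1]$ and there are fewer than $2K\le2d$ nodes, so $\|W\|^2\le b+2$. Hence $B(\mathcal T)\le\sqrt{b+2}/\eta\le B_0$.

*The No case.* Take any taxonomy and any separating classifier on it. For a class $y$, take the parameters of the root's child containing $y$ and subtract those of the child containing $\star$. Call the result $\omega^y=(z^y,e^y,f^y,g^y)$, so that $\omega^\star=0$. For every example of class $y$, viewed as a form $\Phi$, and every class $y'$,

$$\Phi(\omega^y)\ge\Phi(\omega^{y'}),\quad\text{with a gap of at least 1 if the root splits } y \text{ from } y'.\tag{7}$$

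Let $\sigma=\max_yz_0^y$. By (S1), all coordinates of all $\omega^y$ have absolute value at most $2\sigma$, and so all tags have absolute value at most $6\sigma$. The root splits some class from $\star$, so $\sigma>0$. Let $\bar z=z^y$ for a class $y$ attaining the maximum.

The forms (E1) are shared by all classes other than $\star$. Applying (7) in both directions shows that each of these forms varies by at most $12\eta\sigma$ over those classes. Consequently,

$$\|z^y-\bar z\|_\infty\le24\eta\sigma\qquad\text{for all }y\ne\star.\tag{8}$$

Taking $y'=\star$ in (7) also gives

$$\psi(\omega^y)\ge-6\eta\sigma\qquad\text{for every form }\psi\text{ of class }y.\tag{9}$$

By (S2), $c(\bar z/\sigma)\ge-\eta\ge-\delta$ for all $c\in\mathcal L$. So at least $r$ indices $i$ satisfy $\phi_i(\bar z)>\delta\sigma$. Call them *active*.

Let $\nu=(i,\pm)$ with $i$ active. By (E2), (8) and (9),

$$f_\nu^{a_\nu}\ge\phi_i(\bar z)-30\eta\sigma>6\eta\sigma\ge f_\nu^y\qquad\text{for all }y\ne a_\nu.$$

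Thus $a_\nu$ is by itself a child of the root. In particular, the root splits $a_\nu$ from $b_\nu$. Adding the inequalities (7) between these two classes for the examples $z_0+\eta\tau_{a_\nu}$ and $z_0+\eta\tau_{b_\nu}$ gives

$$f_\nu^{a_\nu}-f_\nu^{b_\nu}\ge1/\eta.$$

On the other hand, (S3) and (8) give $|f^y_\nu|\le\phi_\nu(\bar z)+25\eta\sigma$ for all $\nu$ and all $y\neq\star$. The quantity $\phi_i(\bar z)+25\eta\sigma$ is therefore nonnegative for every $i$, and at least $1/(2\eta)$ for active $i$. Summing over $i$,

$$\frac r{2\eta}\le k\sigma+25N\eta\sigma\le2k\sigma,\qquad\text{so}\qquad\sigma\ge\frac r{4k\eta}.$$

Finally, (E3), (8) and (9) give $\operatorname{sg}(\nu)g^{a_\nu}\ge\sigma-30\eta\sigma\ge\sigma/2$. For active $i$, the weight vectors of the root's children $a_{(i,+)}$ and $a_{(i,-)}$ thus differ by at least $\sigma$ in their last coordinate. One of them has norm at least

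$$\frac\sigma2\ge\frac{r}{8k^2\lceil\log_2N\rceil}\,B_0\ge K^{1-\epsilon}B_0$$

for large $N$. There are at least $r\ge K^{1-\epsilon}$ active indices, which completes the proof. □

## 6. Consequences for Taxonomy Adaptation

The Yes case of Theorem 2 uses a pruning, while its No case covers all taxonomies. The theorem therefore applies to both pruning and building.

### 6.1 Approximation thresholds

**Theorem 3** *For either choice of admissible taxonomies, the criteria $B$, $B\Delta$ and $J$ can be minimized in polynomial time within factors $K^{3/2}$, $K^{5/2}$ and $2K^3$ respectively. Unless $\mathrm P=\mathrm{NP}$, none of the three exponents can be lowered.*

**Proof** The first two upper bounds follow from Theorem 1 and (2).

For $J$, we use the augmentation of Freund and Schapire (1999). Give each example a private extra coordinate of value $1/\sqrt C$. The Gram matrix remains rational. Let $\widetilde B$ be the least separating norm for the augmented examples.

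Putting $\sqrt C\,\xi_{i,v}$ in the $i$-th extra coordinate of $w_v$, for each $v\ni y_i$, shows that $\widetilde B^2\le J$. Conversely, let $u_{v,i}$ be the extra coordinates of an augmented separator. Deleting them leaves slacks with $C\xi_{i,v}^2\le2(u_{v,i}^2+u_{v',i}^2)$ for some sibling $v'$. For fixed $i$, these pairs $\{v,v'\}$ are disjoint, so $J\le2\widetilde B^2$. Theorem 1, applied to the augmented examples, gives the factor $2K^3$.

For the lower bounds, apply Theorem 2 with $\epsilon\le1/2$. In the Yes case, some pruning has $B\le B_0$ and $\Delta\le3K$. In the No case, every taxonomy with finite $B$ has

$$B\ge K^{3(1-\epsilon)/2}B_0\qquad\text{and}\qquad\Delta\ge K^{2-2\epsilon}/2.$$

For $J$, choose $C=4K^3B_0^2$. In the Yes case, some pruning has $J\le B_0^2$. Any classifier with objective at most $K^3B_0^2$ has all slacks at most $1/2$, so doubling it gives a separator. In the No case, therefore, $J\ge K^{3(1-\epsilon)}B_0^2/4$ for every taxonomy.

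Each criterion can be evaluated on a given taxonomy in polynomial time. Since $\epsilon$ is arbitrary, a smaller exponent would distinguish the two cases. □

### 6.2 Prediction time

**Corollary 1** *Fix $\epsilon\in(0,1/2)$. Suppose that a training set is promised to be fitted without error or ties by a top-down linear classifier that scores at most $K^\epsilon$ nodes per prediction. It is NP-hard to find such a classifier that scores at most $K^{1-\epsilon}$ nodes per prediction.*

**Proof** Apply Theorem 2 with $\epsilon/2$. In the Yes case, a prediction scores at most $K^{\epsilon/2}+O(\log K)\le K^\epsilon$ nodes. Any classifier without errors or ties can be rescaled to satisfy (1). In the No case, it therefore scores at least $K^{1-\epsilon/2}$ nodes at the root alone. □

A flat classifier scores $K$ nodes. So in the worst case, an efficient method that fits the data cannot guarantee even a small polynomial speedup over it, although a speedup by nearly a factor $K$ is available.

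## 7. Conclusion

We have determined, up to an arbitrarily small change of exponent, how well the best pruning of a taxonomy can be approximated in polynomial time. Merging classes according to the dual variables of a multiclass SVM attains the best possible exponent, and the same holds for building a taxonomy.

These are worst-case results about training criteria, and we report no experiments. The ratios are too large to predict accuracy on a real directory. They show that a substantially better guarantee for these criteria must rest on assumptions about the data. The reduction also relies on fitting every training example. Whether comparable hardness holds when a constant fraction of examples may be misclassified remains open.
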